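# Graph Entropy and the Cost of Transmitter CSI in Mixed Layered Erasure One-Sided Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The rate of channel state information at the transmitters (CSIT) needed for full-CSIT performance is determined for *mixed* layered erasure one-sided interference channels, in which every fading state is weak or strong but not very strong. The fading is i.i.d., known at the receivers, and described to the transmitters ahead of each block. The least description rate is the Körner entropy of an explicit conflict graph on the states, with one graph for the sum capacity and another for the capacity region. The whole trade-off between description rate and sum capacity is found for mixed channels with i) exchangeable links out of the interfering transmitter, or ii) a single layer. These results also hold for the generalized degrees of freedom of the Gaussian channel with the same integer fading exponents. Outside the mixed class, a block description can beat every memoryless quantizer of the state.

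## I. Introduction

The layered erasure model of Tse and Yates [2] is a fading version of the deterministic model of [3]. Aggarwal, Sankar, Calderbank and Poor [1] introduced the one-sided interference channel (IFC) in this model. They gave an outer bound and showed that its sum rate is reached without CSIT for several classes of fading laws. For a mixture of weak and strong but not very strong (SnVS) states, they needed an additional condition on each layer. Zhu and Guo [4] then found the capacity region without CSIT for independent links. Two-sided channels are treated in [5], [6], and Gaussian channels with symbol-by-symbol partial CSIT in [7].

The outer bound of [1] is the capacity region with full CSIT. Its tightness results therefore identify channels for which zero bits of CSIT are as good as all of them. This suggests asking how many bits the other channels need.

Rate-limited state descriptions have been studied for single-user channels [8], [9] and multiple-access channels [10]. An IFC raises a further difficulty. Given a description of a whole block, the states are no longer independent over time. The converse of [4] relies on that independence, and dependence over time can itself be used to align interference [11]. The describer might do better by spending its bits on such dependence than on individual states.

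In this paper, we answer the question for every mixture of weak and SnVS states, with arbitrary correlation among the links. The least rate that gives the full-CSIT sum capacity and the least rate that gives the full-CSIT region are both graph entropies in the sense of Körner [12] (Theorem 4). The first is at most one bit, while the second can grow logarithmically in the number of layers. For two sub-classes we also find the sum capacity at every smaller rate (Theorem 5). Memoryless quantization is optimal in all these cases. Once a very strong state is allowed, it can be strictly suboptimal (Theorem 7).

The converse compares two state sequences that have the same description. It uses the entropy splitting theorem for perfect graphs [13], an exchange argument like cyclical monotonicity in optimal transport, and a sequential coupling in the manner of Marton [14].

Section II gives the model. Section III defines the conflict graphs and proves that they are perfect. Section IV contains the outer bounds and the matching schemes, and Section V lists what remains open.

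## II. Channel Model and Preliminaries

Each input is a vector in $\mathbb F_2^q$, whose layer 1 is the most significant. Let $x^{\langle j\rangle}$ denote the first $j$ layers of $x$, shifted to the bottom and padded with zeros. As in [1],

$$Y_1=X_1^{\langle N_{11}\rangle},\qquad Y_2=X_1^{\langle N_{21}\rangle}\oplus X_2^{\langle N_{22}\rangle}.$$

The state $S=(N_{11},N_{21},N_{22})$ is i.i.d. over time, with an arbitrary law on $\{0,\dots,q\}^3$. We abbreviate

$$A=N_{11},\qquad B=(N_{21}-N_{22})^+,\qquad C=N_{21}.$$

Thus $C$ layers of user 1 reach receiver 2, and the first $B$ of them suffer no collision. We call a state *weak* if $A>C$ and *strong* if $A<C$.

**Definition 1.** The IFC is *mixed* if $N_{21}\le N_{11}+N_{22}$ with probability 1, or equivalently if $B\le A$ with probability 1.

Both receivers know $S^n$. Before transmission, a state encoder gives both transmitters a description $M=\phi(S^n)$ from a set $\mathcal M$. Each codeword is a function of $M$ and of that user's message. The messages are uniform and independent of each other and of $S^n$.

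The region $\mathcal R(\rho)$ consists of the rate pairs approached by codes with vanishing average error probability and $\limsup \frac1n\log|\mathcal M|\le\rho$. By a diagonal argument, the set of achievable triples $(R_1,R_2,\rho)$ is closed. The sum capacity is denoted $R_\Sigma(\rho)$.

The outer bound of [1, Thm. 2] is the region $\mathcal O$ given by

$$R_1\le \mathbb E A,\qquad R_2\le \mathbb E N_{22},\qquad R_1+R_2\le\Gamma:=\mathbb E[N_{22}+B+(A-C)^+].$$

Lemma 1 and Theorem 3 below confirm that $\mathcal O$ is the full-CSIT region. For a mixed IFC we have $\Gamma\le\mathbb E[A+N_{22}]$. The largest sum rate in $\mathcal O$ is then $\Gamma$, and $\mathcal O$ contains the corner

$$(R_1,R_2)=(\Gamma-\mathbb EN_{22},\ \mathbb EN_{22}).\tag{1}$$

**Definition 2.** $\rho_{\rm sum}$ is the least $\rho$ at which $R_\Sigma(\rho)$ has its full-CSIT value, and $\rho_{\rm reg}$ is the least $\rho$ with $\mathcal R(\rho)=\mathcal O$.

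Let $G$ be a graph on the support of $S$. Its *entropy* $H(G,S)$ is the minimum of $I(S;T)$ over random independent sets $T$ that contain $S$ [12]. We use two published results.

- A graph is perfect if and only if neither it nor its complement has an induced odd cycle of length at least five [15].
- If $G$ is perfect and $\overline G$ is its complement, then $H(G,S)+H(\overline G,S)=H(S)$ [13].

We write $(a,b]$ for the set of integers $l$ with $a<l\le b$, which is empty if $b\le a$. Bold letters are vectors indexed by time, $|\mathbf a|=\sum_ta_t$, and $\vee$ is the coordinatewise maximum. The binary entropy function is $h$, and logarithms are binary.

## III. Conflict Graphs

To each state $s$ we attach a *private interval* $P(s)=(C,A]$ and a *common interval* $K(s)$. There are two choices of the latter:

$$K(s)=(A,C]\ \text{ for }G_{\rm sum},\qquad K(s)=(B,C]\ \text{ for }G_{\rm reg}.$$

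Layers in $(C,A]$ reach only receiver 1. Layers in $(A,C]$ reach only receiver 2, and layers in $(B,C]$ collide with user 2.

**Definition 3.** Write $s\to s'$ if $P(s)\cap K(s')\neq\emptyset$, and call each layer in this intersection a *witness*. The *conflict graph* on the support of $S$ joins $s$ and $s'$ if $s\to s'$ or $s'\to s$.

Say that a set $U\subseteq(0,q]$ *fits* $s$ if $P(s)\subseteq U$ and $K(s)\cap U=\emptyset$. A set of states is independent exactly when one $U$ fits all of them, since we may take the union of their private intervals. By data processing in both directions,

$$H(G,S)=\min\{I(S;U): U\text{ fits }S\text{ with probability }1\}.\tag{2}$$

**Theorem 1.** *For every fading law, $G_{\rm sum}$ and $G_{\rm reg}$ are perfect. Consequently, each of these graphs $G$ has a random clique $V$ with*

$$S\in V,\qquad H(S|V)=H(G,S).\tag{3}$$

*Proof.* Every edge of $G_{\rm sum}$ joins a weak state to a strong one, so this graph is bipartite and hence perfect.

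For $G_{\rm reg}$, let $J(s)=K(s)\cup P(s)$. This is an interval, and adjacent states have intersecting intervals. We need two facts.

(a) *If $J(v)$ contains a witness $l$ of $s\to s'$, then $v$ is adjacent to $s$ or to $s'$.* Indeed, $l\in K(v)$ gives $s\to v$, and $l\in P(v)$ gives $v\to s'$.

(b) *Four states whose intervals share a layer $l$ cannot induce a path.* Suppose they do. States with $l\in K$ are adjacent to all states with $l\in P$. The four-vertex path has a connected complement, so all four states are of one kind. Reflecting the layers and exchanging $K$ and $P$ if necessary, assume $l\in K$ for all four.

States with equal $C$ are nonadjacent. If $C(s)<C(s')$, then $s$ and $s'$ are adjacent exactly when $P(s)\ne\emptyset$. Consider those of the four with the least $C$. Either one of them is isolated among the four, or they form a proper subset joined to all the others. Both are impossible in a four-vertex path.

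*Odd cycles.* Consider an induced odd cycle of length at least five. The directions of its edges cannot alternate, so it contains consecutive vertices $r\to s\to u$. Choose witnesses $l^-\in P(r)\cap K(s)$ and $l^+\in P(s)\cap K(u)$. Then $l^-<l^+$, and every layer between them lies in $J(s)$.

Let the rest of the cycle be $r,v_1,\dots,v_m,u$, where $m\ge2$. By (a), $l^+$ lies in none of $J(v_1),\dots,J(v_{m-1})$. It is not in $J(r)$ either, since it would then lie in $P(r)$ and give $r\to u$. The union of $J(r),J(v_1),\dots,J(v_{m-1})$ is an interval containing $l^-$, so all its elements are less than $l^+$.

Symmetrically, all elements of $J(v_2),\dots,J(v_m),J(u)$ exceed $l^-$. A witness of the edge $v_1v_2$ thus lies in $J(s)$. By (a), $s$ is adjacent to $v_1$ or $v_2$, a contradiction.

*Complements of odd cycles.* The five-cycle is self-complementary. Let $u_0,\dots,u_{k-1}$, with $k\ge7$, be such that exactly the cyclically consecutive pairs are nonadjacent. Any four consecutive vertices induce a path.

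If all the intervals $J(u_i)$ met pairwise, they would share a layer, contrary to (b). We may therefore assume that $J(u_0)$ and $J(u_1)$ are disjoint. Let $l$ be the element of $J(u_0)$ nearest to $J(u_1)$. Every interval that meets both contains $l$.

This applies to $J(u_3),\dots,J(u_{k-2})$. It also applies to $J(u_2)\cup J(u_{k-1})$, because $u_0,u_2,u_{k-1},u_1$ is a path. Hence $l$ lies in the intervals of $k-3\ge4$ consecutive vertices, again contrary to (b).

So $G_{\rm reg}$ is perfect. Finally, let $V$ attain $H(\overline G,S)$. It is a clique of $G$, and $H(S|V)=H(S)-H(\overline G,S)=H(G,S)$. ∎

## IV. The One-Sided IFC with Rate-Limited CSIT

### A. Outer Bounds

The bounds in this subsection hold for every fading law. Fix a code and a value $m$ of the description. For $\mathbf a\in\{0,\dots,q\}^n$, let $f(\mathbf a)$ be the joint entropy, given $M=m$, of the first $a_t$ layers of $X_1(t)$, $1\le t\le n$. Then $f(\mathbf 0)=0$, and

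$$f(\mathbf a)-f(\mathbf b)\le|(\mathbf a-\mathbf b)^+|\quad\text{for all }\mathbf a,\mathbf b,\tag{4}$$

$$f(\mathbf a\vee\mathbf c)-f(\mathbf b\vee\mathbf c)\le f(\mathbf a)-f(\mathbf b)\quad\text{for }\mathbf b\le\mathbf a.\tag{5}$$

The first holds because each layer carries at most one bit, and the second because conditioning reduces entropy. For a state sequence, define

$$\delta=|(\mathbf A-\mathbf C)^+|-f(\mathbf A)+f(\mathbf C),\qquad \beta=f(\mathbf C)-f(\mathbf B).$$

Both are nonnegative by (4). In the expectations below, $f$ depends on $M$.

**Lemma 1.** *Codes achieving $(R_1,R_2)$ satisfy*

$$\mathbb E\delta\le n(\Gamma-R_1-R_2)+o(n),\qquad \mathbb E\beta\le n(\mathbb EN_{22}-R_2)+o(n).$$

*Moreover, $\mathcal R(\rho)\subseteq\mathcal O$.*

*Proof.* Given $M$, the two codewords and $S^n$ are mutually independent. The output $Y_2$ consists of the first $B$ layers of $X_1$ and $N_{22}$ further bits. Given $X_2$, it is equivalent to the first $C$ layers of $X_1$. Fano's inequality therefore gives

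$$nR_1\le\mathbb Ef(\mathbf A)+o(n),\qquad nR_2\le n\mathbb EN_{22}+\mathbb E[f(\mathbf B)-f(\mathbf C)]+o(n).\tag{6}$$

The claims follow from $f(\mathbf B)\le|\mathbf B|$, $f(\mathbf A)\le|\mathbf A|$ and $\delta,\beta\ge0$. ∎

The next lemma shows that one codebook cannot serve two sequences that conflict wherever they differ. For an edge $v$ of $G_{\rm sum}$, let $\kappa(v)\ge1$ be its number of witnesses.

**Lemma 2.** *Fix $f$ and two state sequences $s^n,s'^n$. Let primes refer to the second, and put $D=\{t:s_t\ne s'_t\}$.*

*i) If $s_t,s_t'$ are adjacent in $G_{\rm sum}$ for all $t\in D$, then $\delta+\delta'\ge\sum_{t\in D}\kappa(\{s_t,s_t'\})$.*

*ii) If $s_t,s_t'$ are adjacent in $G_{\rm reg}$ for all $t\in D$, then $\delta+\beta+\delta'+\beta'\ge|D|$.*

*Proof.* i) Apply (4) to $f(\mathbf A)-f(\mathbf C')$ and to $f(\mathbf A')-f(\mathbf C)$. This gives

$$\delta+\delta'\ge\sum_t\big[(A_t-C_t)^++(A_t'-C_t')^+-(A_t-C_t')^+-(A_t'-C_t)^+\big].$$

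The bracket vanishes for $t\notin D$. If $t\in D$ and, say, $s_t$ is the weak state, it equals $\min(A_t,C_t')-\max(C_t,A_t')$. This is the number of witnesses.

ii) Using (4), (5) and (4) in turn,

$$\begin{aligned}
f(\mathbf A)&\le f(\mathbf C\vee\mathbf C')+|(\mathbf A-(\mathbf C\vee\mathbf C'))^+|,\\
f(\mathbf C\vee\mathbf C')&\le f(\mathbf C\vee\mathbf B')+\beta',\\
f(\mathbf C\vee\mathbf B')&\le f(\mathbf C)+|(\mathbf B'-\mathbf C)^+|.
\end{aligned}$$

Adding these yields

$$\delta+\beta'\ge\sum_t\big[\,|P(s_t)\cap(0,C_t']|-(B_t'-C_t)^+\big].$$

For every $t$ we have $B_t'\le\max(A_t,C_t)$, because the two states are equal or have intersecting intervals $J$. Thus $(B_t'-C_t)^+=|P(s_t)\cap(0,B_t']|$, and the bracket equals $|P(s_t)\cap K(s_t')|$. Now add the same inequality with the sequences interchanged. Each $t\in D$ contributes at least 1. ∎

**Theorem 2.** *The following hold for every fading law.*

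*i) For every random clique $V$ of $G_{\rm sum}$ containing $S$, and every $\lambda>0$,*

$$\rho+\lambda\big(\Gamma-R_\Sigma(\rho)\big)\ge H(S|V)-\mathbb E\big[1_{|V|=2}\log(1+2^{-\lambda\kappa(V)})\big].\tag{7}$$

*In particular, $R_\Sigma(\rho)=\Gamma$ requires $\rho\ge H(G_{\rm sum},S)$.*

*ii) If the pair (1) lies in $\mathcal R(\rho)$, then $\rho\ge H(G_{\rm reg},S)$.*

*Proof.* Given a joint law of $(S,V)$, generate $V_t$ from $S_t$ memorylessly, and put $\Theta=(M,V^n)$. Then

$$H(S^n|\Theta)\ge H(S^n|V^n)-H(M)\ge nH(S|V)-n\rho-o(n).\tag{8}$$

Two sequences drawn from the law of $S^n$ given $\Theta$ have the same description. At time $t$ both lie in the clique $V_t$. Lemma 2 therefore applies under any coupling of the two.

i) Here $|V_t|\le2$. If $|V_t|=2$, let $\pi_t$ be the probability that $S_t$ is the weak member of $V_t$, given $(\Theta,S^{t-1})$, and put $e_t=\min(\pi_t,1-\pi_t)$. The sums below run over these times. By the chain rule,

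$$H(S^n|\Theta)=\mathbb E\sum_th(e_t).$$

Given $\Theta$, build two copies one coordinate at a time. Let $\pi_t,\pi_t'$ be computed from their respective pasts, and draw a fresh uniform $\xi_t\in[0,1]$. Make $S_t$ weak when $\xi_t\le\pi_t$, and make $S'_t$ weak when $1-\xi_t\le\pi_t'$. Each copy has the correct law given $\Theta$. They differ at time $t$ with conditional probability

$$\min(\pi_t+\pi_t',\,2-\pi_t-\pi_t')\ge e_t+e_t'.$$

Lemma 2(i) now gives $\mathbb E\delta\ge\mathbb E\sum_t\kappa(V_t)e_t$. We also have

$$h(e)\le\lambda\kappa e+\log(1+2^{-\lambda\kappa}),\tag{9}$$

with equality at $e=1/(1+2^{\lambda\kappa})$. Summing (9) over $t$ and using (8) and Lemma 1 proves (7). For the last claim, choose $V$ as in (3) and let $\lambda\to\infty$.

ii) Choose $V$ as in (3) for $G_{\rm reg}$, and let $S^n,S'^n$ be conditionally independent copies given $\Theta$. At the pair (1), Lemma 1 gives $\mathbb E[\delta+\beta]=o(n)$. By Lemma 2(ii), the copies differ in $o(n)$ places on average. Fano's inequality and concavity then give

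$$H(S^n|\Theta)=H(S^n|\Theta,S'^n)\le\sum_tH(S_t|S_t')=o(n).$$

The claim follows from (8). ∎

### B. Optimality of the Outer Bounds

#### 1) An achievable region

The description tells transmitter 1 which layers to use for its private message.

**Theorem 3.** *Let $U\subseteq(0,q]$ be jointly distributed with $S$, and put*

$$d(S,U)=|(C,A]\setminus U|+|(A,C]\cap U|.$$

*If $\rho\ge I(S;U)$, then $\mathcal R(\rho)$ contains all nonnegative pairs with*

$$R_1\le\mathbb EA,\qquad R_2\le\mathbb EN_{22}-\mathbb E|U\cap(B,C]|,\qquad R_1+R_2\le\Gamma-\mathbb Ed(S,U).\tag{10}$$

*If in addition the IFC is mixed, then $R_\Sigma(\rho)\ge\Gamma-\mathbb Ed(S,U)$.*

*Proof.* First suppose that the pairs $(S_t,U_t)$ are i.i.d. and that $U^n$ is known to transmitter 1 and both receivers. User 1 chooses $F,F'\in\mathbb F_2^q$. On layer $l$ it sends $F'_l$ if $l\in U$, and $F_l$ otherwise. This defines a memoryless IFC with inputs $(F,F')$ and $X_2$ and outputs $(Y_j,S,U)$.

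Apply the compact form of the Han–Kobayashi region [16], with common part $F$ for user 1 and no common part for user 2. It reduces to

$$\begin{aligned}
R_1&\le I(F,F';Y_1|S,U),\\
R_2&\le I(X_2;Y_2|F,S,U),\\
R_1+R_2&\le I(F';Y_1|F,S,U)+I(F,X_2;Y_2|S,U).
\end{aligned}\tag{11}$$

Take $F,F',X_2$ independent and uniform. For fixed $(S,U)$,

$$\begin{gathered}
H(Y_1)=A,\qquad H(Y_1|F)=|U\cap(0,A]|,\qquad H(Y_2)=N_{22}+B,\\
H(Y_2|F)=N_{22}+|U\cap(0,B]|,\qquad H(Y_2|F,X_2)=|U\cap(0,C]|.
\end{gathered}\tag{12}$$

Substitution gives (10).

For $\rho>I(S;U)$, the channel simulation theorem [17], [18] provides a description of rate $\rho$ from which, with common randomness, one generates $\tilde U^n$. The law of $(S^n,\tilde U^n)$ is within $o(1)$ of that of $(S^n,U^n)$ in total variation. Using $\tilde U^n$ thus changes the error probability by $o(1)$. Fix a good value of the common randomness. The receivers can then compute $\tilde U^n$ from $S^n$. Closedness covers $\rho=I(S;U)$.

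Finally, the first two bounds in (10) add up to the third plus $\mathbb E\big[|(0,A]\setminus U|-|(0,B]\setminus U|\big]$. This excess is nonnegative when $B\le A$. ∎

The choice $U=(C,q]$ gives all of $\mathcal O$, so $\rho_{\rm reg}\le H(N_{21})$ for every law.

#### 2) Mixed IFC

**Theorem 4.** *For every mixed IFC,*

$$\rho_{\rm sum}=H(G_{\rm sum},S),\qquad \rho_{\rm reg}=H(G_{\rm reg},S).$$

*Proof.* The lower bounds are in Theorem 2. For the upper bounds, use a minimizer $U$ of (2) in Theorem 3. For $G_{\rm sum}$, fitting means $d(S,U)=0$, so the sum rate $\Gamma$ is achieved. For $G_{\rm reg}$, the set $U$ contains $(C,A]$ and avoids $(B,C]$. Since $(A,C]\subseteq(B,C]$, the region (10) is $\mathcal O$. ∎

**Remark 1.** Since $G_{\rm sum}$ is bipartite, $\rho_{\rm sum}\le1$ for a mixed IFC. It is zero exactly when $G_{\rm sum}$ has no edge. The hypothesis of [1, Thm. 9] implies that there is no edge, so Theorem 4 contains that result.

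#### 3) Exchangeable and single-layer mixed IFCs

**Theorem 5.** *Let the IFC be mixed.*

*i) Suppose that $(N_{11},N_{21})$ and $(N_{21},N_{11})$ have the same law. Put $\Delta=|N_{11}-N_{21}|$ and $\varepsilon=1/(1+2^{\lambda\Delta})$. For every $\lambda>0$,*

$$R_\Sigma(\rho)=\Gamma-\mathbb E[\Delta\varepsilon]\quad\text{at}\quad\rho=1-\mathbb Eh(\varepsilon).$$

*ii) Suppose that $q=1$. Let $p_w,p_s>0$ be the probabilities of a weak and of a strong state, and put $p=p_w+p_s$. For $0<\varepsilon<\min(p_w,p_s)/p$,*

$$R_\Sigma(\rho)=\Gamma-p\varepsilon\quad\text{at}\quad\rho=p\,[h(p_w/p)-h(\varepsilon)].$$

*Proof.* i) Let $U=(0,q]$ with probability $1/(1+2^{-\lambda(A-C)})$, and let $U=\emptyset$ otherwise. By exchangeability the two values are equally likely. Hence $I(S;U)=1-\mathbb Eh(\varepsilon)$ and $\mathbb Ed=\mathbb E[\Delta\varepsilon]$, and Theorem 3 gives achievability.

For the converse, put $V=\{S\}$ when $A=C$. When $(A,C)=(a,c)$ with $a\ne c$, put $V=\{S,\tilde S\}$, where $\tilde S$ is drawn from the state law conditioned on $(A,C)=(c,a)$. Then $V$ is an edge with $\kappa(V)=\Delta$, and $S$ is uniform on $V$ by exchangeability. The right side of (7) is $\mathbb E[1-\log(1+2^{-\lambda\Delta})]$. By the equality case of (9), this equals $\rho+\lambda\mathbb E[\Delta\varepsilon]$.

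ii) On the event $A\ne C$, pass the indicator of a weak state through the optimal binary test channel for Hamming distortion $\varepsilon$. Put $U=\{1\}$ if the output is 1, and $U=\emptyset$ otherwise. On the event $A=C$, draw $U$ independently with the same marginal. This gives the stated $I(S;U)$ and $\mathbb Ed=p\varepsilon$.

For the converse, pair a weak $S$ with an independent draw from the law conditioned on being strong, and vice versa. Put $V=\{S\}$ when $A=C$. Given any pair $V$, the state is weak with probability $p_w/p$, and $\kappa(V)=1$. Apply (7) with $2^\lambda=(1-\varepsilon)/\varepsilon$. ∎

In both cases the parameter sweeps out all rates between 0 and $\rho_{\rm sum}$. In case i), $\rho_{\rm sum}=\Pr[N_{11}\ne N_{21}]$. Expanding at $\lambda=0$ gives

$$R_\Sigma(\rho)=\mathbb E\max(N_{21},N_{22})+(1+o(1))\sqrt{\tfrac{\ln2}{2}\,\mathbb E[\Delta^2]\,\rho}\qquad(\rho\to0).$$

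#### 4) Gaussian IFC

Keep the same states and descriptions, and consider the real channel

$$Y_1=\gamma^{N_{11}}X_1+Z_1,\qquad Y_2=\gamma^{N_{21}}X_1+\gamma^{N_{22}}X_2+Z_2,$$

with standard Gaussian noises and unit average powers. Its generalized degrees of freedom region $\mathcal D(\rho)$ is the set of limits of achievable pairs $(R_1,R_2)/\log\gamma$ as $\gamma\to\infty$. The rate $\rho$ is held fixed in bits.

**Theorem 6.** *We have $\mathcal D(\rho)\subseteq\mathcal O$, and Theorems 2–5 hold, under their respective hypotheses, with $\mathcal D(\rho)$ in place of $\mathcal R(\rho)$.*

*Proof.* The outer bounds used only $f(\mathbf 0)=0$ and (4)–(6). Let $\Xi_t$ be independent standard Brownian motions. Put $W_t(j)=X_1(t)+\Xi_t(\gamma^{-2j})$ and $W(\mathbf a)=(W_t(a_t))_t$, and define

$$f(\mathbf a)=\frac{I(X_1^n;W(\mathbf a)|M=m)-I(X_1^n;W(\mathbf 0)|M=m)}{\log\gamma}.$$

Write $\mathsf h$ for differential entropy. Raising $a_t$ from $j$ to $j+1$ increases the numerator by

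$$\mathsf h(W_t(j+1)|W(\mathbf a))-\mathsf h(W_t(j+1)|W_t(j),X_1(t))\ge0.$$

Bounding the first term by $\mathsf h(W_t(j+1)-W_t(j))$ shows that this increment is at most $\log\gamma$. By degradedness, it does not increase when other coordinates are raised. Summing unit increments gives (4) and (5).

Given the states,

$$\mathsf h(Y_2^n)\le I(X_1^n;W(\mathbf B))+\sum_t\mathsf h\big(Y_2(t)-\gamma^{C_t}W_t(B_t)\big).$$

Since $C-B\le N_{22}$, the $t$-th variable in the sum has second moment at most $\gamma^{2N_{22}(t)}(2+\mathbb E[X_2(t)^2|M])$. Also, $\mathsf h(Y_2^n|X_2^n)=I(X_1^n;W(\mathbf C))+\mathsf h(Z_2^n)$ and $I(X_1^n;W(\mathbf 0)|M)\le n/2$. By Jensen's inequality, (6) holds for the normalized rates with an additional error $O(n/\log\gamma)$. The proofs go through on letting $n\to\infty$ and then $\gamma\to\infty$.

For Theorem 3, take $F_l,F_l'$ uniform on $\{0,\dots,\lfloor\gamma/2\rfloor-1\}$. Let $X_1$ be the sum of the selected digits with weights $\gamma^{-l}$, so that $0\le X_1\le1$. Let $X_2$ be standard Gaussian. If $X_U$ is the part of $X_1$ on a set $U$ of layers, then

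$$I(X_U;\gamma^jX_U+Z)=|U\cap(0,j]|\log\gamma+O(1).$$

Indeed, the digits beyond $j$ contribute at most 1 to $\gamma^jX_U$. The remaining digits give points at mutual distance at least 1, so their entropy given the output is bounded. Furthermore,

$$\mathsf h(\gamma^CX_U+\gamma^{N_{22}}X_2+Z)=N_{22}\log\gamma+I(X_U;\gamma^BX_U+Z)+O(1).$$

Hence (12) holds for differential entropies, with the right sides multiplied by $\log\gamma$ and an error $O(1)$. The normalized region (11) tends to (10). Theorems 4 and 5 follow as before. ∎

#### 5) Examples

**Example 1.** Let $q=N_{22}=2$, and let $(N_{11},N_{21})$ equal $(1,0),(0,1),(2,1),(1,2)$ with probabilities $0.45,0.05,0.05,0.45$. Reporting whether each state is weak costs one bit. The graph $G_{\rm sum}$ consists of two disjoint edges, so $\rho_{\rm sum}=h(0.1)\approx0.469$.

**Example 2.** Let $N_{22}\ge N_{21}$ always, so that $B=0$. For $G_{\rm reg}$ it suffices in (2) to use sets $U=(u,q]$. Such a set fits a weak state when $u=C$, and any other state when $u\ge C$.

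The minimum in (2) equals $\min_Q\mathbb E[-\log Q\{U:U\text{ fits }S\}]$, taken over laws $Q$ of $U$ [13]. Put $w_c=\Pr[C=c<A]$, $g_c=\Pr[C>c]$ and $\theta_c=Q(u=c\mid u\ge c)$. The objective is $-\sum_c[w_c\log\theta_c+g_c\log(1-\theta_c)]$, and therefore

$$\rho_{\rm reg}=\sum_{c=0}^{q-1}(w_c+g_c)\,h\!\left(\frac{w_c}{w_c+g_c}\right).$$

In particular, let $N_{22}=q$, and let $N_{11},N_{21}$ be independent and uniform on $\{0,\dots,q\}$. Then

$$\rho_{\rm sum}=\frac q{q+1},\qquad \rho_{\rm reg}=\frac{q(q+2)}{2(q+1)}\,h\!\left(\frac1{q+2}\right)=\tfrac12\log(eq)+o(1)\quad(q\to\infty).$$

Here less than one bit of CSIT raises the sum capacity from $q$ to about $7q/6$.

The last example is not mixed. Let $q=2$, with states

$$w=(1,0,1),\qquad x=(2,2,2),\qquad y=(0,2,0)$$

of probabilities $\frac12,\frac14,\frac14$. The state $y$ is very strong. Here $\Gamma=2$, and $\mathcal O$ is the unit square.

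**Theorem 7.** *For this channel, $\rho_{\rm sum}=\rho_{\rm reg}\le 3/4$. Suppose instead that all nodes are given $T^n$, where $(S_t,T_t)$ are i.i.d. on a finite alphabet, and that the transmitters have no other CSIT. Then achieving $(1,1)$ requires $I(S;T)\ge1$.*

*Proof.* Let $4$ divide $n$. Call a pairing of the channel uses *good* if each pair has states $\{w,w\}$ or $\{x,y\}$. For a sequence of type exactly $(\frac12,\frac14,\frac14)$, a uniformly random pairing is good with probability

$$\binom{n/2}{n/4}2^{n/4}\Big/\binom{n}{n/2,\;n/4,\;n/4}=2^{-3n/4+o(n)}.$$

By random selection and a union bound, some list of $2^{3n/4+o(n)}$ pairings contains a good one for every such sequence. With high probability $S^n$ differs from such a sequence in at most $n^{2/3}$ places. The state encoder names a good pairing for that sequence. With $o(n)$ more bits it lists the affected pairs, on which transmitter 1 stays silent.

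On every other pair, transmitter 1 sends two fresh bits as $(a,b)$ in one use and $(b,a)$ in the other.

- On a pair $\{w,w\}$, receiver 1 obtains both top bits, and receiver 2 has no interference.
- On a pair $\{x,y\}$, receiver 1 reads both bits in state $x$. Receiver 2 reads them in state $y$ and cancels them in state $x$.

Thus user 1 achieves rate 1, and user 2 has a clean channel of capacity $\mathbb EN_{22}=1$.

For the second claim, Lemmas 1 and 2 apply with $M=T^n$, and achieving $(1,1)$ forces $\mathbb E[\delta+\beta]=o(n)$. Suppose that, given some value of $T$, both $w$ and a state $s\in\{x,y\}$ have positive probability. Given $T^n$, couple two copies of $S^n$ independently over time, so that at each time they are equal or form the pair $\{w,s\}$. The latter can be made to occur at a positive fraction of the times.

The pair $\{w,y\}$ is an edge of $G_{\rm sum}$, and $\{w,x\}$ is an edge of $G_{\rm reg}$. In either case Lemma 2 makes $\mathbb E[\delta+\beta]$ grow linearly in $n$, a contradiction. Hence $T$ determines whether $S=w$, and $I(S;T)\ge1$. ∎

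## V. Concluding Remarks

For mixed layered erasure one-sided IFCs, the CSIT rate needed to reach the outer bound of [1] is a graph entropy. The conflict graphs are perfect, and this is why dependence created by a block description cannot lower that rate.

Two questions are not settled here. For a general mixed law, Theorems 2 and 3 bound the sum capacity below $\rho_{\rm sum}$, but we have shown that they agree only in the cases of Theorem 5. With very strong states, we have no general formula for the thresholds. For the channel of Theorem 7, our bounds place them between $H(G_{\rm sum},S)=\frac34h(\frac13)\approx0.689$ and $0.75$.
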